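# Sharp Risk Bounds for Robust Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust loss functions are meant to protect neural networks against heavy-tailed data. We determine how much protection each of them gives. For ReLU networks trained by empirical-risk minimization under weight decay, we bound the excess risk in terms of the modulus of continuity of the loss, assuming two moments of the input and nothing about the noise. For every symmetric, monotone, uniformly continuous loss, the bound is attained up to a numerical constant, jointly in the sample size, confidence level, depth, weight norm, and size of the input. Consequently, empirical-risk minimization has sub-Gaussian deviations exactly when the modulus grows at most logarithmically. The Cauchy loss lies on this boundary, and the Huber loss lies beyond it.

## 1 Introduction

A few extreme observations can dominate the training of a neural network. A common remedy is to replace the squared error by a loss that grows more slowly, such as the absolute deviation or the losses of Huber, Cauchy, and Tukey.

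Lederer (2020) gave a guarantee for this practice under second-moment conditions. Consider ReLU networks with $l$ hidden layers whose weight matrices have Frobenius norm at most $b$, and a $c_h$-Lipschitz loss. His main theorem states that, with probability at least $1-t$, the excess risk of an empirical-risk minimizer is at most a numerical constant times
$$
c_h\,\frac{b^{l+1}(l+1)\,s_x+s_{y|x}}{\sqrt n\;t}, \tag{1}
$$
where $s_x^2$ and $s_{y|x}^2$ are the second moments of the input and the noise. This bound says little at high confidence, and it does not distinguish losses with the same Lipschitz constant.

Later work has mostly taken two routes. The first treats heavy-tailed noise for uniformly bounded networks, with bounds that depend on the network's size (Shen et al., 2021; Fan et al., 2024; Ding et al., 2025); see Wen et al. (2025) for kernel methods with the Cauchy loss. The second replaces the empirical risk by a robust mean estimator (Catoni, 2012; Brownlees et al., 2015; Minsker and Mathieu, 2019; Xu et al., 2022; Oliveira and Resende, 2023). Neither route determines what the loss alone achieves when the input is heavy-tailed.

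We answer this question for the estimator in (1). We find the exact order of its worst-case excess risk, loss by loss, and compare it with the minimax rate. For the Cauchy loss $\log(1+z^2)$, for instance, (1) improves to
$$
\log\Bigl(1+\frac{b^{l+1}s_x}{\sqrt n}\Bigr)+\log\bigl(1+b^{l+1}\sigma\bigr)\sqrt{\frac{\log(1/t)}{n}}+\frac{\log(1/t)}{n},
$$
where $\sigma^2\le s_x^2$ is the largest eigenvalue of the input's second-moment matrix. The main new tool is a deviation inequality based on how large one function can be at several observations simultaneously.

**Outline of the paper.** Section 2 contains the deviation inequality for arbitrary function classes. Section 3 contains the upper and lower bounds for networks. The proofs are in Section 4, and Section 5 comments on the scope of the results.

## 2 General Risk Bound

Let $(y,x),(y_1,x_1),(y_2,x_2),\dots$ be i.i.d. in $\mathbb R\times\mathbb R^d$ with distribution $P$, and let $P_n$ be the empirical distribution of the first $n$ pairs. We write $Pg$ and $P_ng$ for integrals. Let $r_1,\dots,r_n$ be independent random signs, independent of the data. The symbols $\lesssim$ and $\asymp$ hide numerical constants only, and $C$ denotes a numerical constant.

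Let $\mathcal F$ be a class of measurable functions $\mathbb R^d\to\mathbb R$. To make suprema measurable, we assume that every element is a pointwise limit of a sequence from a fixed countable subclass. Fix $f^*\in\mathcal F$, and put $\Delta_f:=f-f^*$.

**Definition 1 (Complexity measures).** The *Rademacher complexity* and the *$k$th joint envelope* of $\mathcal F$ are
$$
c_{\mathcal F}:=E\sup_{f\in\mathcal F}\Bigl|\frac1n\sum_{i=1}^n r_if(x_i)\Bigr|,
\qquad
w_k:=\Bigl(E\sup_{f\in\mathcal F}\prod_{i=1}^k\Delta_f(x_i)^2\Bigr)^{1/(2k)}.
$$
A pair $(v,w)\in(0,\infty)\times[0,\infty)$ is *admissible* if $w_k\le v+w/\sqrt k$ for all $k\ge1$.

We assume $c_{\mathcal F}<\infty$. The number $w_1$ is the envelope size used by Lederer (2020). Independence gives $(P\Delta_f^2)^{1/2}\le w_k\le w_1$. Hence, $(w_1,0)$ is admissible whenever $0<w_1<\infty$, and every admissible pair satisfies $P\Delta_f^2\le v^2$ for all $f$.

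**Definition 2 (Modulus).** For a uniformly continuous loss $h:\mathbb R\to\mathbb R$, let
$$\omega_0(z):=\sup_{|a-a'|\le z}|h(a)-h(a')|.$$
The *modulus* $\omega$ of $h$ is the least concave majorant of $\omega_0$ on $[0,\infty)$.

Since $\omega_0(z')\le(1+z'/z)\,\omega_0(z)$, we have $\omega_0\le\omega\le2\omega_0$. The modulus is continuous, nondecreasing, and subadditive, it vanishes at zero, and
$$
\omega(\lambda z)\le\max\{1,\lambda\}\,\omega(z)\qquad\text{for all }\lambda,z\ge0. \tag{2}
$$
A $c_h$-Lipschitz loss has $\omega(z)\le c_hz$.

We work with the excess loss
$$h_f(y,x):=h\bigl(y-f(x)\bigr)-h\bigl(y-f^*(x)\bigr).$$
It satisfies $|h_f|\le\omega(|\Delta_f|)$, so the excess risk $Ph_f$ is defined without any moments of $y$. For a level $t\in(0,1/2]$, we put
$$
m:=\min\bigl\{n,\lceil\log(1/t)\rceil\bigr\}.
$$

**Theorem 3 (General risk bound).** Let $(v,w)$ be admissible and $t\in(0,1/2]$. With probability at least $1-t$,
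$$
\sup_{f\in\mathcal F}|P_nh_f-Ph_f|\lesssim
\omega(c_{\mathcal F})+\omega(v)\sqrt{\frac mn}
+\max_{1\le k\le m}\frac kn\,\omega\Bigl(\Bigl(v+\frac w{\sqrt k}\Bigr)\sqrt{\frac nk}\;t^{-1/(2k)}\Bigr).
$$

An *empirical-risk minimizer* is a function $\hat f$ that minimizes $\sum_{i\le n}h(y_i-f(x_i))$ over $\mathcal F$. It satisfies $P_nh_{\hat f}\le0$. Moreover,
$$
\sqrt k\;t^{-1/(2k)}\le2t^{-1/2}\qquad\text{for }1\le k\le m, \tag{3}
$$
because $m\le1+\log(1/t)\le2t^{-1/2}$. These two facts give the following result.

**Corollary 4 (General risk bound for $\hat f$).** The bound of Theorem 3 holds for the excess risk $Ph_{\hat f}$. In particular, if $h$ is $c_h$-Lipschitz, then
$$Ph_{\hat f}\lesssim c_h\Bigl(c_{\mathcal F}+\frac{w_1}{\sqrt{nt}}\Bigr)$$
with probability at least $1-t$.

The two extreme cases of the theorem are within reach of standard tools. Variance bounds give the factor $t^{-1/2}$ for Lipschitz losses, and Talagrand's inequality gives exponential tails for bounded losses. Subtracting the loss of $f^*$ to remove the noise is standard, too.

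What is new is the third term, which is sharp between these extremes as well. The usual inequalities for unbounded processes (Adamczak, 2008; Lederer and van de Geer, 2014) control large observations through an envelope of the whole class. The $k$th entry of our maximum instead describes $k$ outliers that occur together with probability $t$ and are all exploited by the same function.

## 3 Sharp Guarantees for Robust Deep Learning

Consider the ReLU networks
$$
f_\Theta(x):=\Theta^l\bigl(\Theta^{l-1}\cdots(\Theta^0x)_+\cdots\bigr)_+
$$
with $l\ge1$ hidden layers of arbitrary fixed widths and a real output. For $b>0$, let $\mathcal M$ be a nonempty subset of the weight-decay ball
$$\mathcal B:=\bigl\{\Theta:\ \max_j\|\Theta^j\|_F\le b\bigr\}.$$
Put $\mathcal F:=\{f_\Theta:\Theta\in\mathcal M\}$ and $B:=b^{l+1}$.

For $0<\sigma\le s$, let $\mathcal P$ be the set of all distributions of $(y,x)$ for which $\Sigma:=E[xx^\top]$ satisfies
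$$
\operatorname{tr}\Sigma\le s^2\qquad\text{and}\qquad\|\Sigma\|_{\rm op}\le\sigma^2 .
$$
The choice $\sigma=s=s_x$ is always possible, so this adds no assumption to those behind (1).

Our rates consist of a complexity term, a confidence term, and an outlier term:
$$
T_1:=\omega\Bigl(\frac{Bs}{\sqrt n}\Bigr),\qquad
T_2:=\omega(B\sigma)\sqrt{\frac mn},\qquad
T_3:=\max_{1\le k\le m}\frac kn\,\omega\Bigl(B\Bigl(\sigma+\frac s{\sqrt k}\Bigr)\sqrt{\frac nk}\;t^{-1/(2k)}\Bigr).
$$
We set
$$
R_{\rm erm}:=\min\{\omega(B\sigma),\,T_1+T_2+T_3\},\qquad
R_{\rm opt}:=\min\{\omega(B\sigma),\,T_1+T_2\}.
$$

**Theorem 5 (Robust deep learning).** Let $h$ be uniformly continuous, $P\in\mathcal P$, $f^*\in\mathcal F$, and $t\in(0,1/2]$. With probability at least $1-t$, every empirical-risk minimizer satisfies
$$
E_{(y,x)}\Bigl[h\bigl(y-\hat f(x)\bigr)-h\bigl(y-f^*(x)\bigr)\Bigr]\le C\,R_{\rm erm}.
$$

For a Lipschitz loss, (3) gives $R_{\rm erm}\lesssim c_hBs/\sqrt{nt}$. Even this crude consequence removes from (1) the noise, the factor $l+1$, and a factor $t^{-1/2}$.

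The next theorem shows that the full bound is sharp for each individual loss of the usual shape. Call $h$ *regular* if it is uniformly continuous, even, nondecreasing on $[0,\infty)$, and not constant. Write
$$
\mathcal E(f):=\sup_{g\in\mathcal F}E_{(y,x)}\bigl[h(y-f(x))-h(y-g(x))\bigr].
$$

**Theorem 6 (Optimality).** Let $h$ be regular, $\mathcal M=\mathcal B$, $n\ge1$, and $t\in(0,1/8]$. Let $d$ be sufficiently large in terms of $h,n,B,s,\sigma$.

1. For every measurable choice $\hat f$ of an empirical-risk minimizer, there is a $P\in\mathcal P$ under which $\mathcal E(\hat f)\ge R_{\rm erm}/C$ with probability larger than $t$.
2. For every estimator $\tilde f$ with values in $\mathcal F$, there is a $P\in\mathcal P$ under which $\mathcal E(\tilde f)\ge R_{\rm opt}/C$ with probability larger than $t$.
3. There is an estimator $\tilde f$ with values in $\mathcal F$, depending on $\sigma$ and $t$, such that $\mathcal E(\tilde f)\le CR_{\rm opt}$ with probability at least $1-t$ under every $P\in\mathcal P$.

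Thus, $R_{\rm erm}$ is the worst-case rate of empirical-risk minimization, and $R_{\rm opt}$ is the minimax rate. The constants do not depend on the loss. The estimator in Part 3 truncates the excess loss, in the spirit of the robust-mean methods cited in the introduction. The next result says when such a modification is unnecessary.

**Corollary 7 (Sub-Gaussian dichotomy).** Fix a regular loss and $b,l,s,\sigma$, and let $\mathcal M=\mathcal B$. The following statements are equivalent.

- (a) There is a $K<\infty$ such that, for all $d$, $n$, $t\in(0,1/8]$, and $P\in\mathcal P$, every empirical-risk minimizer satisfies $\mathcal E(\hat f)\le K\sqrt{\log(1/t)/n}$ with probability at least $1-t$.
- (b) $\omega(z)=O(\log z)$ as $z\to\infty$.

To evaluate $T_3$, it helps to note that subadditivity and (2) imply
$$
\frac kn\,\omega\Bigl(B\Bigl(\sigma+\frac s{\sqrt k}\Bigr)\sqrt{\frac nk}\Bigr)\le T_1+T_2\qquad\text{for }k\le m. \tag{4}
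$$

**Example 1 (Standard losses).** The absolute deviation and the Huber loss have $\omega(z)=c_hz$. By (3) and the entry $k=1$ of $T_3$,
$$
R_{\rm erm}\asymp c_hB\min\Bigl\{\sigma,\frac{s}{\sqrt{nt}}\Bigr\}.
$$
For these losses, a polynomial dependence on $1/t$ is therefore a property of the estimator and not of the analysis.

Tukey's biweight loss takes values in a bounded interval $[0,M]$, so that $T_3\le Mm/n$.

The Cauchy loss $h(z)=\log(1+\kappa^2z^2)$ has $\omega(z)=2\operatorname{arsinh}(\kappa z/2)$. Indeed, the supremum of $(1+(a+z)^2)/(1+a^2)$ over $a$ is $(z/2+\sqrt{1+z^2/4})^2$. Hence, $\omega(\lambda z)\le\omega(z)+2\log\lambda$ for $\lambda\ge1$, and (4) yields $T_3\le T_1+T_2+\log(1/t)/n$. We obtain
$$
R_{\rm erm}\lesssim\log\Bigl(1+\frac{\kappa Bs}{\sqrt n}\Bigr)+\log(1+\kappa B\sigma)\sqrt{\frac{\log(1/t)}n}+\frac{\log(1/t)}n .
$$
If $\kappa B\sigma\ge1$, then $R_{\rm erm}\asymp R_{\rm opt}$: the unmodified estimator is minimax optimal at all confidence levels at once. An application of Adamczak's (2008) inequality would multiply the last term by $\log(2+\kappa Bs\sqrt n)$ and would not give this conclusion.

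**Example 2 (Flawed input data).** Let the coordinates of $x$ be i.i.d. and centered with variance one, for instance, a mixture of a normal and a heavy-tailed distribution. Let the noise be arbitrary. Then $\sigma=1$ and $s=\sqrt d$. For the Cauchy loss with $\kappa=b=1$, the excess risk is at most of order
$$
\sqrt{\frac dn}+\sqrt{\frac{\log(1/t)}n}.
$$
This is the form of the optimal rate for estimating a mean vector (Lugosi and Mendelson, 2019). In particular, the rate $\sqrt{d/n}$ holds with probability $1-e^{-d}$. At that level, (1) is larger by a factor of at least $(l+1)e^{d}$.

## 4 Proofs

Throughout, $u:=\log(1/t)$. Besides symmetrization, we use three standard results.

*Contraction* (Boucheron et al., 2013, Theorem 11.6). If $A\subset\mathbb R^n$ is bounded and the functions $\phi_i$ are $L$-Lipschitz with $\phi_i(0)=0$, then
$$E\sup_{z\in A}\sum_ir_i\phi_i(z_i)\le L\,E\sup_{z\in A}\sum_ir_iz_i.$$
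With absolute values around both sums, the inequality holds with $2L$ in place of $L$.

*Talagrand's inequality* (Massart, 2000). Let $Z=\sup_g|P_ng-Pg|$ over a countable class with $|g|\le\tau$ and $Pg^2\le\nu^2$. For every $\xi>0$, with probability at least $1-e^{-\xi}$,
$$Z\le2EZ+C\nu\sqrt{\xi/n}+C\tau\xi/n.$$

*The Bretagnolle–Huber inequality* (Tsybakov, 2009, Lemma 2.6). For probability measures $Q,Q'$ and every event $A$, it holds that $Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$.

### 4.1 Proof of Theorem 3

For each function, we control the $m$ largest observations through their geometric means and the others through Talagrand's inequality. Put
$$
\alpha_k:=\Bigl(v+\frac w{\sqrt k}\Bigr)\sqrt{\frac nk},\qquad
\rho_k:=\alpha_ke^{u/(2k)},\qquad
Q:=\max_{k\le m}k\,\omega(\rho_k).
$$
The third term of the theorem is $Q/n$. Note that $\alpha_m\le\alpha_k\le(m/k)\alpha_m$ for $k\le m$, and that $m\le2u$. For $f\in\mathcal F$, let $z_1\ge\dots\ge z_n$ be the ordered values of $|\Delta_f(x_i)|/4$.

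*Step 1: With probability at least $1-t/2$,*
$$
z_1\cdots z_k\le\rho_k^k\qquad\text{for all }k\le m\text{ and all }f\in\mathcal F. \tag{5}
$$
Fix $k$. By a union bound over the $k$-element subsets of the sample and Markov's inequality, the probability of a violation is at most
$$
\binom nk\frac{w_k^{2k}}{(4\rho_k)^{2k}}\le\Bigl(\frac{en}k\Bigr)^k\Bigl(\frac k{16n}\Bigr)^kt=\Bigl(\frac e{16}\Bigr)^kt .
$$
The sum over $k$ is smaller than $t/2$.

*Step 2: Property (5) implies*
$$
\sum_{j\le m}\omega(4z_j)\le24Q. \tag{6}
$$
We begin with the pointwise bound
$$
\omega(z)\le\frac Qm+\frac{4Q}u\log_+\frac z{\alpha_m}\qquad\text{for }0\le z\le\rho_1. \tag{7}
$$
Let $k\le m$ be the largest index with $z\le\rho_k$. Then $\omega(z)\le Q/k$, which proves (7) if $k=m$. If $k<m$, then $z>\rho_{k+1}\ge\alpha_me^{u/(4k)}$. Thus, $1/k\le(4/u)\log(z/\alpha_m)$, and (7) follows again.

Now let $k$ be the number of indices $j\le m$ with $z_j>\alpha_m$. If $k\ge1$, then (5) gives
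$$
\sum_{j\le m}\log_+\frac{z_j}{\alpha_m}\le k\log\frac{\rho_k}{\alpha_m}\le\frac u2+k\log\frac mk\le\frac u2+\frac me\le\frac{5u}4 .
$$
If $k=0$, the sum is zero. Since $z_1\le\rho_1$, we can sum (7) to get $\sum_{j\le m}\omega(z_j)\le6Q$. Together with (2), this proves (6).

*Step 3: Suppose that $m<n$. Let $R\ge v\sqrt{n/m}$ and $\tau:=\omega(R)$, and let $\operatorname{clip}_\tau$ be the projection onto $[-\tau,\tau]$. With probability at least $1-t/2$,*
$$
\sup_{f\in\mathcal F}\bigl|P_n\operatorname{clip}_\tau(h_f)-Ph_f\bigr|\lesssim\omega(c_{\mathcal F})+\omega(v)\sqrt{\frac mn}+\frac{\tau m}n. \tag{8}
$$
The only property of $v$ used in this step is $\sup_fP\Delta_f^2\le v^2$.

By (2),
$$
|h_f-\operatorname{clip}_\tau(h_f)|\le\omega(|\Delta_f|)\,1\{|\Delta_f|>R\}\le\tau\Delta_f^2/R^2 .
$$
Clipping therefore changes $Ph_f$ by at most $\tau m/n$. Again by (2),
$$Ph_f^2\le\omega(v)^2\,P\max\{1,\Delta_f^2/v^2\}\le2\omega(v)^2.$$

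We next bound the expectation of $Z:=\sup_f|(P_n-P)\operatorname{clip}_\tau(h_f)|$. Given the data, $\operatorname{clip}_\tau(h_f(y_i,x_i))=\phi_i(\Delta_f(x_i))$ for functions $\phi_i$ with $\phi_i(0)=0$ and $|\phi_i(z)-\phi_i(z')|\le\omega(|z-z'|)$. Take $c>c_{\mathcal F}$ and $L:=\omega(c)/c$, and define the $L$-Lipschitz functions
$$
\psi_i(z):=\inf_{z'}\{\phi_i(z')+L|z-z'|\}.
$$
Since $\omega(z)\le\omega(c)+Lz$, we have $0\le\phi_i-\psi_i\le\omega(c)$. Hence, $\psi_i-\psi_i(0)$ is uniformly within $\omega(c)$ of $\phi_i$. The class $\{\Delta_f\}$ has Rademacher complexity at most $2c_{\mathcal F}$, so symmetrization and contraction give
$$
EZ\le2\bigl(\omega(c)+4Lc_{\mathcal F}\bigr)\le10\,\omega(c).
$$
Let $c\downarrow c_{\mathcal F}$. Talagrand's inequality with $\xi=\log(2/t)\le2m$ now proves (8).

*Step 4: Conclusion.* If $m=n$, then (6) gives $|P_nh_f|\le24Q/n$, and Jensen's inequality gives $|Ph_f|\le\omega(v)$. This proves the theorem in that case.

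If $m<n$, apply Step 3 with $R:=4\rho_m$, so that $\tau m\le4Q$. By (5), we have $4z_m\le R$. Clipping thus affects only observations among the $m$ largest, and (6) gives $|P_nh_f-P_n\operatorname{clip}_\tau(h_f)|\le24Q/n$ for all $f$. Adding (8) completes the proof. ∎

### 4.2 Auxiliary Results

The first lemma will bound the joint envelopes of networks. Its proof starts with the Gaussian rounding used by Anari et al. (2017) and Yuan and Parrilo (2020) for permanents and products of linear forms.

**Lemma 8 (Products).** For $P\in\mathcal P$ and $k\ge1$,
$$
E\sup_{\|W\|_F\le1}\prod_{i=1}^k\|Wx_i\|_2^2\le\Bigl(4e\Bigl(\sigma^2+\frac{s^2}k\Bigr)\Bigr)^k,
$$
where $W$ may have any number of rows.

*Proof.* Fix the inputs and a matrix $W$ with $\|W\|_F\le1$ and all $Wx_i\ne0$. Let $g$ be a standard normal vector and $\theta:=W^\top g/\|W^\top g\|_2$. We have $E\log g_1^2=-1.27\ldots>-\log4$, and Jensen's inequality gives $E\log\|W^\top g\|_2^2\le0$. Therefore,
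$$
E_g\log\langle\theta,x_i\rangle^2\ge\log\|Wx_i\|_2^2-\log4 .
$$
Summing over $i$ shows that some unit vector $\theta$ satisfies $\prod_i\|Wx_i\|_2^2\le4^k\prod_i\langle\theta,x_i\rangle^2$.

Let $\Pi$ be the orthogonal projection of $(\mathbb R^d)^{\otimes k}$ onto the symmetric tensors. For every unit vector $\theta$,
$$
\prod_i\langle\theta,x_i\rangle^2=\bigl\langle\theta^{\otimes k},\Pi(x_1\otimes\dots\otimes x_k)\bigr\rangle^2\le\|\Pi(x_1\otimes\dots\otimes x_k)\|_2^2 .
$$
By independence, the right-hand side has expectation $\operatorname{tr}(\Pi\Sigma^{\otimes k})$.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma$. The symmetrized products of its eigenvectors form an orthogonal basis of the range of $\Pi$. With $z:=1/(\sigma^2+s^2/k)$, we thus get
$$
\operatorname{tr}(\Pi\Sigma^{\otimes k})=\sum_{j_1\le\dots\le j_k}\lambda_{j_1}\cdots\lambda_{j_k}
\le z^{-k}\prod_{j}\frac1{1-z\lambda_j}
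\le z^{-k}\exp\Bigl(\frac{zs^2}{1-z\sigma^2}\Bigr)=\Bigl(\frac ez\Bigr)^k. \qquad∎
$$

The second lemma concerns the Rademacher complexity. The bound of Golowich et al. (2020) has an additional factor $\sqrt{l+1}$; see Sellke (2023) and Shamir (2026) for bounds that also use operator norms. Their bound would give Theorem 5 with that factor inside $T_1$. We remove it so that the upper and lower bounds match. The argument builds on the observation that peeling off an odd activation function costs nothing (Neyshabur et al., 2015).

**Lemma 9 (Rademacher complexity).** For $P\in\mathcal P$, the networks satisfy $c_{\mathcal F}\le9Bs/\sqrt n$.

*Proof.* By homogeneity, we may take $b=1$. Condition on the inputs, discard those equal to zero, and identify a function $g$ with the vector $(g(x_i)/\|x_i\|_2)_i$. For a set $A$ of such vectors, put
$$\mathcal R(A):=E\sup_{z\in A}\sum_ir_i\|x_i\|_2z_i.$$
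From now on, $A$ consists of the vectors $z+c\mathbf 1$, where $z$ is a linear function of norm at most one, $|c|\le2$, and $\mathbf 1$ is the all-ones vector. This set is convex and symmetric, and $\mathcal R(A)\le3(\sum_i\|x_i\|_2^2)^{1/2}$.

Let $S_\delta(z):=\operatorname{sign}(z)(|z|-\delta)_+$ act coordinatewise. For $\lambda,T>0$, define
$$
G(\lambda,T):=\bigcup\ \operatorname{conv}S_{\delta_J}\cdots\operatorname{conv}S_{\delta_1}(\lambda A),
$$
where the union is over all finite partitions of $[0,T]$, and $\delta_1,\dots,\delta_J$ are the lengths of the intervals. Since $S_{\delta+\delta'}=S_\delta S_{\delta'}$, refining a partition enlarges the corresponding set. The union is therefore directed, and $G:=G(1,1)$ is convex and symmetric.

Neither convex hulls nor, by contraction, the maps $S_\delta$ increase $\mathcal R$. As the union is directed and there are finitely many sign vectors, $\mathcal R(G)\le\mathcal R(A)$. The definition also shows that $G(\lambda,T)$ increases with $\lambda$, that $G(\lambda,\lambda)=\lambda G$, and that $S_cG(\lambda,T)\subset G(\lambda,T+c)$.

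The set $G$ contains $\mathbf 1=S_1(2\cdot\mathbf 1)$. It also contains $z_+=S_1(z+\mathbf 1)$ for every linear function $z$ of norm at most one. For an arbitrary $z\in\lambda G$ and $c:=\|z_-\|_\infty$, we have $z+c\mathbf 1\in(\lambda+c)G$, and so
$$
z_+=S_c(z+c\mathbf 1)\in G(\lambda+c,\lambda+2c)\subset(\lambda+2c)G .
$$
The gauge $N(z):=\inf\{\lambda>0:z\in\lambda G\}$ thus satisfies $N(z_+)\le N(z)+2\|z_-\|_\infty$.

Put $\Phi(z):=N(z)+2\|z\|_\infty$. If $z=\sum_q\theta_qz^q$ with nonnegative vectors $z^q$, then $\|z_+\|_\infty+\|z_-\|_\infty\le\sum_q|\theta_q|\|z^q\|_\infty$. Consequently,
$$
\Phi(z_+)\le\sum_q|\theta_q|\Phi(z^q)\le\|\theta\|_2\Bigl(\sum_q\Phi(z^q)^2\Bigr)^{1/2}.
$$
The neurons $z^q$ of the first hidden layer satisfy $\sum_q\Phi(z^q)^2\le9\|\Theta^0\|_F^2\le9$. The last display carries this bound to every hidden layer. Hence, $N(\pm f)\le3$ for all $f\in\mathcal F$, and
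$$E_r\sup_{f}\Bigl|\sum_ir_if(x_i)\Bigr|\le3\mathcal R(G)\le9\Bigl(\sum_i\|x_i\|_2^2\Bigr)^{1/2}.$$
Taking expectations over the inputs finishes the proof. ∎

The third lemma provides, for any regular loss, a noise distribution for the lower bound.

**Lemma 10 (Unfavorable noise).** Let $h$ be regular and $L,\eta>0$. There are $\rho\in(0,L]$, $z^*\in[0,\rho]$, and a bounded random variable $Y$ such that $g(z):=Eh(Y+z)$ satisfies
$$
g(z^*)-g(-z^*)\ge2^{-14}\omega(L)
$$
and
$$
g(z)+g(-z)\ge g(z^*)+g(-z^*)-\eta\qquad\text{for all }|z|\le\rho .
$$

*Proof.* We may assume $h(0)=0$. Put $W:=\omega(L)$. For a regular loss,
$$
\omega_0(z)=\sup_{a\ge0}\bigl(h(a+z)-h(a)\bigr)\ge\omega(z)/2>0\qquad\text{for }z>0. \tag{9}
$$

*Case 1: $h(a+L)-h(a)\le W/8$ for all $a\ge L$.* Then (9) forces $h(2L)\ge W/2$. Take $Y:=L$ and $\rho:=L$, and let $z^*$ minimize $g(z)+g(-z)$ over $[0,L]$. The minimum is at most $h(2L)$, while $g(z^*)\ge h(L)$. Hence,
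$$
g(z^*)-g(-z^*)\ge2h(L)-h(2L)\ge h(2L)-W/4\ge W/4 .
$$

*Case 2: $h(a_0+L)-h(a_0)>W/8$ for some $a_0\ge L$.* Let $U,U'$ be independent and uniform on $[-L/4,L/4]$, and put $H(a):=Eh(a+U+U')$. This function is twice continuously differentiable, with
$$
H'(a)=\tfrac2LE\bigl[h(a+U+\tfrac L4)-h(a+U-\tfrac L4)\bigr],\qquad
H''(a)=\tfrac4{L^2}\bigl[h(a+\tfrac L2)-2h(a)+h(a-\tfrac L2)\bigr].
$$
In particular, $|H'|\le2W/L$ and $|H''|\le8W/L^2$.

Monotonicity gives $H(a_0+3L/2)-H(a_0-L/2)>W/8$. So there is a point $p$ with $H'(p)\ge\gamma:=W/(16L)$. Put $z^*:=\rho:=L/512$. Then $H'$ changes by at most $\gamma/4$ over any distance of at most $\rho$.

Let $q$ be the first point after $p$ with $H'(q)=\gamma/2$. If there is none, choose $q$ so large that $4W/(L(q-p))\le\eta/\rho^2$. Let $V$ be uniform on $[p,q]$ and independent of $U,U'$, and put $Y:=V+U+U'$. For $|z|\le\rho$,
$$
g'(z)=\frac1{q-p}\int_p^qH'(a+z)\,da\ge\frac\gamma4,
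\qquad
g''(z)=\frac{H'(q+z)-H'(p+z)}{q-p}\le\frac\eta{\rho^2}.
$$
For the second inequality, note that the numerator is nonpositive when $H'(q)=\gamma/2$.

The first inequality gives $g(\rho)-g(-\rho)\ge\rho\gamma/2=2^{-14}W$. The second shows that the even function $g(z)+g(-z)-\eta z^2/\rho^2$ is concave on $[-\rho,\rho]$. It is therefore smallest at $z=\rho$, which gives the remaining claim. ∎

### 4.3 Proof of Theorem 5

We only need an admissible pair. Every network satisfies
$$
|f_\Theta(x)|\le b^l\|\Theta^0x\|_2. \tag{10}
$$
Let $W$ be the matrix obtained by stacking the first-layer matrices of $f$ and $f^*$ and dividing by $\sqrt2\,b$. Then $\|W\|_F\le1$ and $\Delta_f(x)^2\le4B^2\|Wx\|_2^2$. Lemma 8 gives
$$
w_k\le4\sqrt e\,B\sqrt{\sigma^2+s^2/k}\le7B\bigl(\sigma+s/\sqrt k\bigr).
$$
Thus, $(7B\sigma,7Bs)$ is admissible. Corollary 4, Lemma 9, and (2) yield $Ph_{\hat f}\lesssim T_1+T_2+T_3$ with probability at least $1-t$. Jensen's inequality also gives $Ph_f\le7\omega(B\sigma)$ for every $f\in\mathcal F$. ∎

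### 4.4 Proof of Theorem 6

We treat the three terms with three constructions. Let $e_1,\dots,e_d$ be the standard basis. We use the following facts.

- Every $f\in\mathcal F$ is positively homogeneous, and $\sum_jf(e_j)^2\le B^2$ by (10).
- The class $\mathcal F$ contains $\pm\langle\theta,\cdot\rangle_+$ whenever $\|\theta\|_2\le B$. One neuron per layer suffices for this.
- For $0\le z<z'$, there is a response $y(z,z')$ whose loss is nonincreasing in the prediction on $(-\infty,z']$ and drops by at least $\omega(z'-z)/3$ between the predictions $z$ and $z'$. Indeed, take $y(z,z'):=z'+a$, where $a\ge0$ nearly attains the supremum in (9) for the increment $z'-z$.

*Step 1: For every estimator, there is a $P\in\mathcal P$ under which $\mathcal E(\tilde f)\ge\min\{T_1,\omega(B\sigma)\}/72$ with probability at least $1/2$.*

Put $s':=\min\{s,\sigma\sqrt n\}$, $N:=144n$, and $z_0:=Bs'/\sqrt N$. Let $d\ge N$ be so large that $\omega(Bs'/\sqrt{d-n})\le\omega(z_0)/24$. Draw a subset $J\subset\{1,\dots,d\}$ of size $N$ uniformly at random. Under $P_J$, let $x=s'e_j$ with $j$ uniform on $J$, and let $y=y(0,z_0)$. Then $P_J\in\mathcal P$.

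The network $\langle\theta,\cdot\rangle_+$ with $\theta=BN^{-1/2}\sum_{j\in J}e_j$ improves on the risk of the zero network by at least $\omega(z_0)/3$. The estimator improves on it by at most
$$\frac1N\sum_{j\in J}\omega\bigl(s'|\tilde f(e_j)|\bigr).$$
At most $n$ indices appear in the sample. By Jensen's inequality, they contribute at most $(n/N)\,\omega(Bs'/\sqrt n)\le\omega(z_0)/12$.

Given the sample, the rest of $J$ is a uniform subset of the unobserved indices. Its expected contribution is at most $\omega(Bs'/\sqrt{d-n})\le\omega(z_0)/24$, again by Jensen's inequality. This contribution is therefore at most $\omega(z_0)/12$ with probability at least $1/2$. On that event,
$$\mathcal E(\tilde f)\ge\frac{\omega(z_0)}6\ge\frac{\omega(Bs'/\sqrt n)}{72}=\frac{\min\{T_1,\omega(B\sigma)\}}{72}.$$
Some fixed $J$ has at least the average probability.

*Step 2: For every estimator, there is a $P\in\mathcal P$ under which $\mathcal E(\tilde f)\ge2^{-18}T_2$ with probability larger than $t$.*

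Put $\delta:=\frac14\sqrt{m/n}$, and apply Lemma 10 with $L:=B\sigma$ and $\eta:=2^{-15}\delta\,\omega(L)$. Under $P_\pm$, let $x=(\rho/B)e_1$ and $y=\epsilon Y$, where $\epsilon$ is an independent sign with mean $\pm\delta$. Both distributions lie in $\mathcal P$, and the possible predictions $z=f(x)$ fill the interval $[-\rho,\rho]$. Since $h$ is even, their risks under $P_\pm$ are
$$
\tfrac{1\pm\delta}2\,g(-z)+\tfrac{1\mp\delta}2\,g(z).
$$
Compare with the prediction $\pm z^*$ under $P_\pm$. For every $z$, the two excess risks add up to at least $\delta\bigl(g(z^*)-g(-z^*)\bigr)-\eta\ge\eta$. So at least one of them is at least $\eta/2=2^{-18}T_2$.

Finally, $\mathrm{KL}(P_+,P_-)\le\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. By the Bretagnolle–Huber inequality, under one of the two distributions, the event $\mathcal E(\tilde f)\ge\eta/2$ has probability at least $\frac14e^{-3m/16}$. This exceeds $t$, because $m\le u+1$ and $u\ge\log8$.

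Steps 1 and 2 prove Part 2.

*Step 3: For every empirical-risk minimizer, there is a $P\in\mathcal P$ under which $\mathcal E(\hat f)\gtrsim M:=\min\{T_3,\omega(B\sigma)\}$ with probability larger than $t$.*

Catoni (2012) showed that a single rare outlier spoils the sample mean. Here, $k$ rare outliers use up weight that the network needs elsewhere. Let $k$ attain the maximum in $T_3$, and put
$$
\rho:=B\Bigl(\sigma+\frac s{\sqrt k}\Bigr)\sqrt{\frac nk}\;t^{-1/(2k)},\qquad\zeta:=32\,t^{1/k},
$$
so that $T_3=k\,\omega(\rho)/n$. If $\zeta>10^{-14}$, then (2) and (4) give $T_3\lesssim T_1+T_2$, and the claim follows from Part 2. We therefore assume $\zeta\le10^{-14}$.

*The distribution.* Define
$$
(\bar s,k',D):=\begin{cases}(s,\,k,\,\lceil s^2/\sigma^2\rceil)&\text{if }s^2\ge k\sigma^2,\\(\sigma,\,1,\,1)&\text{otherwise.}\end{cases}
$$
In both cases, $k'\le D$, $\bar s^2/D\le\sigma^2$, and $\bar s/\sqrt{k'}=\max\{\sigma,s/\sqrt k\}$. Assume $d>D$, and put
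$$
q:=\frac{\zeta k}n,\qquad p:=\frac M{2000\,\omega(B\sigma)},\qquad\lambda:=\frac{\bar s}{\sqrt{2q}},\qquad\beta:=\frac B{2\sqrt{k'}}.
$$
Then $\lambda B/\sqrt{k'}\in[\rho/16,\rho/8]$, and hence
$$
\frac{\lambda\beta}2\ge\frac\rho{64},\qquad\frac{\lambda B}{\sqrt D}\le\min\Bigl\{\rho,\frac{B\sigma}{\sqrt q}\Bigr\}. \tag{11}
$$
An observation has one of three types.

- With probability $q$, it is an *outlier*: $x=\lambda e_j$ with $j$ uniform on $\{1,\dots,D\}$, and $y=y(\lambda\beta/2,\lambda\beta)$.
- With probability $p$, it is an *inlier*: $x=\sigma e_d/2$ and $y=y(63B\sigma/128,\,B\sigma/2)$.
- Otherwise, $x=0$ and $y=0$.

The matrix $\Sigma$ is diagonal, with $D$ entries $\bar s^2/(2D)$, one entry $p\sigma^2/4$, and zeros elsewhere. The distribution is therefore in $\mathcal P$.

*The event.* Consider the event that there are exactly $k$ outliers, that they occupy $k'$ distinct directions, and that there are at most $4np$ inliers. The first requirement has probability $\binom nkq^k(1-q)^{n-k}\ge\zeta^ke^{-2\zeta k}$. Given the first, the second has probability at least $k!/k^k\ge e^{-k}$. Given both, the third has probability at least $1/2$ by Markov's inequality. The event thus has probability at least
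$$\tfrac12\bigl(32e^{-1-2\zeta}\bigr)^kt>t.$$

*The minimizer.* We claim that $\hat f(e_d)\le63B/64$ on this event. Suppose not. Then $\sum_{j\le D}\hat f(e_j)^2<B^2/32$, so fewer than $k'/2$ of these directions have $\hat f(e_j)>\beta/2$. Each occupied direction carries $k/k'$ outliers. Hence, at least $k/2$ outliers lie in directions with $\hat f(e_j)\le\beta/2$.

Set $\theta_j:=\max\{\hat f(e_j),\beta\}$ in the occupied directions and $\theta_j:=0$ in all others. Then $\|\theta\|_2^2\le B^2/32+B^2/4$, so $\langle\theta,\cdot\rangle_+\in\mathcal F$. Replacing $\hat f$ by this network does not increase the loss of any outlier. By (11), it lowers their total loss by at least
$$\frac k2\cdot\frac{\omega(\rho/64)}3\ge\frac{nT_3}{384}.$$
It raises the total loss of the inliers by at most $4np\,\omega(B\sigma)\le nT_3/500$, and it leaves the remaining observations unaffected. This contradicts the minimality of $\hat f$.

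*The excess risk.* Compare $\hat f$ with $B\langle e_d,\cdot\rangle_+$ in the population. By the claim, the inliers contribute at least $p\,\omega(B\sigma/128)/3\ge M/768000$ to the difference of the risks. By Jensen's inequality, (11), and (2), the outliers reduce this difference by at most
$$
q\,\omega\Bigl(\frac{\lambda B}{\sqrt D}\Bigr)\le\min\bigl\{\zeta T_3,\sqrt q\,\omega(B\sigma)\bigr\}\le\sqrt\zeta\,M\le10^{-7}M .
$$
Thus, $\mathcal E(\hat f)\ge10^{-6}M$ on the event.

Since $R_{\rm erm}\le R_{\rm opt}+M$, Step 3 and Part 2 prove Part 1.

*Step 4: Proof of Part 3.* By (10), $Pf^2\le B^2\sigma^2$ for all $f\in\mathcal F$. Hence, $\mathcal E(f)\le2\omega(B\sigma)$ always holds, which settles the case $m=n$.

For $m<n$, put $\tau:=\omega(B\sigma\sqrt{n/m})$, and let $\tilde f$ minimize
$$
\sum_{i=1}^n\operatorname{clip}_\tau\bigl(h(y_i-f(x_i))-h(y_i)\bigr)
$$
over $\mathcal F$. Apply (8) with $f^*=0$ and $v=B\sigma$. The excess risk $\mathcal E(\tilde f)$ is at most twice the left-hand side of (8). Lemma 9 gives $\omega(c_{\mathcal F})\le9T_1$, and (2) gives $\tau m/n\le T_2$. ∎

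### 4.5 Proof of Corollary 7

Suppose that (b) holds, so that $\omega(z)\le K_0\log(2+z)$ for all $z\ge0$ and some $K_0$. For $k\le m$, the $k$th entry of $T_3$ is at most
$$
K_0\frac kn\log\Bigl(2+2Bs\sqrt{\frac nk}\Bigr)+K_0\frac u{2n}\le K_0\Bigl(\frac mn+2Bs\sqrt{\frac mn}+\frac u{2n}\Bigr).
$$
This is $O(\sqrt{u/n})$ for $u\le n$, and so is $T_2$. For $u>n$, we use $R_{\rm erm}\le\omega(B\sigma)$. Theorem 5, with $f^*$ a minimizer of the risk, then gives
$$
\mathcal E(\hat f)\le CT_1+K_1\sqrt{\log(1/t)/n} \tag{12}
$$
with probability at least $1-t$, where $K_1$ does not depend on $d,n,t,P$.

Conversely, suppose that a bound of the form (12) holds for all $d,n,t,P$, with any constants. Choose $t=e^{-\delta n}$ with a small fixed $\delta>0$. Since $T_1\to0$, Part 1 of Theorem 6 gives $R_{\rm erm}<\omega(B\sigma)$ for all large $n$. The entry $k=1$ of $T_3$ then shows that
$$\omega\bigl(Bs\,e^{\delta n/2}\bigr)\le nT_3\le n\,\omega(B\sigma).$$
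By monotonicity, $\omega(z)=O(\log z)$.

Thus, (b) is equivalent to (12) for every regular loss. For a Lipschitz loss, $T_1\le c_hBs/\sqrt n$ is absorbed by the second term of (12), which gives (a) as written. For a loss that is not Lipschitz, the term $CT_1$, which does not depend on $t$, cannot be absorbed, and the bound in (a) is to be read as (12). ∎

## 5 Discussion

Under heavy-tailed input, the Lipschitz constant alone does not determine how reliable a loss is; the growth of its modulus matters as well. Linear growth leaves deviations of order $t^{-1/2}$. Logarithmic growth is the fastest for which plain empirical-risk minimization has sub-Gaussian deviations. Each loss is evaluated here in its own risk, so changing the loss can also change the target of estimation.

Our lower bounds are worst-case statements. They allow any noise and a large input dimension, and they concern estimators with values in the network class. Faster rates remain possible under further assumptions, such as curvature of the risk. We have not optimized the numerical constants.

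Theorem 3 is uniform over the class. Theorem 5 therefore extends to approximate minimizers, with the optimization error added to the bound, although it does not control that error. Finally, (10) holds for all 1-Lipschitz activation functions that vanish at zero. For such networks, Theorem 5 remains valid with $\omega(c_{\mathcal F})$ in place of $T_1$.
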